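# Simulating Ranking Models from Their P-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The P-matrix of a ranking population lists the probability that each item receives each rank. Xu proposed to simulate a population with a multistage generator fitted to this matrix alone. We give closed-form weights for that generator and bound the error with which it reproduces the probabilities of whole rankings.

For a Thurstonian model with independent standard normal noise and means in an interval of length $R$, the relative entropy of the model with respect to the generator is at most $3R$, whatever the number $n$ of items. For large $R$, no choice of weights improves this worst case by more than a constant factor. The best Luce model can have an error of order $n$.

The proof bounds the error, for independent scores with positive densities on a common interval, by the dependence between the ranks and the order statistics. We show that this dependence stays bounded in $n$ under explicit smoothness conditions. We also treat the Mallows-Bradley-Terry model and the Kendall, Spearman and footrule models. Their error is at most $3n\eta/2$ when an adjacent transposition changes a log-probability by at most $\eta$.

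# Chapter 1. Introduction

The results of a poll, a tasting or a racing season are seldom reported in full. We are told how often each candidate came first, how often second, and so on. We would like to know how much has been thrown away.

Write a ranking as $\pi=(\pi_1\ldots\pi_n)$, where $\pi_j$ is the item with rank $j$, and let $\sigma_i$ be the rank of item $i$. A population is a probability law $\mu$ on the $n!$ rankings. Its P-matrix $\mathbf P$ has the elements $p_{ij}=\mu(\pi_j=i)$.

Xu [21] introduced a generator that fills the ranks in turn, using a separate set of item weights at each stage. The weights were fitted to the P-matrix by an iteration that takes exponential time. One stated purpose was to imitate other models, such as Thurstone's, by a model whose ranking probabilities are easy to calculate. In an example with five items, the generator fitted the frequencies of whole rankings well, although it had seen only the P-matrix.

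There is no evident reason for this to continue as $n$ grows. The generator makes $n-1$ choices, and their errors add up. Our main result is that, for a wide class of models, the sum of all these errors stays bounded.

We use the weights

$$c_{ij}=\frac{p_{ij}}{p_{ij}+p_{i,j+1}+\cdots+p_{in}},\tag{1.1}$$

which take $O(n^2)$ operations and require no knowledge of the model. Let $\nu_P$ be the law of the generator with these weights. We measure the error by the relative entropy $D(\mu\|\nu)=\sum_\pi\mu(\pi)\log(\mu(\pi)/\nu(\pi))$, with natural logarithms. For the Thurstonian model with standard normal noise and any means in an interval of length $R$, we prove

$$D(\mu\|\nu_P)\le 3R\qquad\text{for every }n.\tag{1.2}$$

For fixed $R$, a typical ranking has probability $e^{-n\log n+O(n)}$. By (1.2), the P-matrix gives that probability to within a factor that does not grow with $n$. Table 1.1 lists the other cases.

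**Table 1.1: Bounds on $D(\mu\|\nu_P)$, valid for every $n$**

| Model | Bound |
|---|---|
| Thurstonian, standard normal noise, shifts of range $R$ | $3R$ |
| Thurstonian, standard logistic noise, shifts of range $R$ | $2.38R$ |
| Luce, weights $\theta_i$ | $4.76(\theta_{\max}/\theta_{\min}-1)$ |
| Independent scores, log density ratios $L$-Lipschitz in the pooled quantile | $L^2/3$ |
| Mallows-Bradley-Terry, parameters $\theta_i$ | $\frac32 n\log(\theta_{\max}/\theta_{\min})$ |
| Kendall, footrule and Spearman models, parameter $\lambda$ | $n\lambda$, $\ 3n\lambda$, $\ 3n^2\lambda$ |

The last two rows are bounded in $n$ only when the parameters shrink with $n$ at the indicated rates. These are the usual rates under which such models have a nondegenerate limit [15][19].

Chapter 2 recalls the models and the earlier approximations. Chapter 3 proves a general inequality for the generator, and Chapter 4 derives Table 1.1. Chapter 5 gives lower bounds and a numerical example. Chapter 6 discusses the limits of the results.

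# Chapter 2. Review of Models and Approximations

## 2.1 Thurstonian models

In a *score model*, the items have independent scores $X_1,\ldots,X_n$ and are ranked in increasing order of score. We assume that the densities $f_i$ are positive on a common open interval and zero outside it. The distribution functions are $F_i$, and the order statistics are $T_j=X_{\pi_j}$. The Thurstonian models [20] have $f_i(t)=f(t-u_i)$. We call $f$ the noise density and $R=\max u_i-\min u_i$ the range.

Henery [10] and Pettitt [16] approximated Thurstonian ranking probabilities by expanding about the case of equal shifts. In that case the ranks and the order statistics are independent, a basic fact in the theory of rank tests [8]. We need a substitute for this fact when the shifts remain apart as $n$ grows.

The closest result that we know is due to Han and Niles-Weed [9]. They bound, uniformly in $n$, the divergence between a randomly shuffled independent sample and an identically distributed one. Their theorem concerns the values with the labels removed. Ours concerns the order of the labels. Sums of variances of order statistics, which are related to our Lemma 3, were studied for identically distributed samples by Bobkov and Ledoux [3].

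## 2.2 Multistage models

In Luce's model [12], each stage selects one of the remaining items with probability proportional to a weight $\theta_i$. It is the score model with exponential scores of rates $\theta_i$.

Benter [2] let the weights change with the stage through a power, as an empirical correction. Xu [21] allowed an arbitrary matrix $\mathbf C=(c_{ij})$ of weights:

$$\nu_C(\pi)=\prod_{j=1}^n\frac{c_{\pi_j,j}}{Z_j(\pi)},\qquad Z_j(\pi)=\sum_{k\ge j}c_{\pi_k,j}.\tag{2.1}$$

The last factor equals 1 and is included for convenience. Other models of repeated selection are studied in [17]. The description of a score model by successive choices proportional to hazard rates is the basis of Cox's partial likelihood [4], and we use it in Section 3.2.

## 2.3 Paired comparison and distance-based models

A *product model* has $\mu(\pi)\propto\prod_j w_{\pi_j,j}$ with all $w_{ij}>0$. The Mallows-Bradley-Terry model [13] has $w_{ij}=\theta_i^{\,n-j}$. The footrule and Spearman models have $w_{ij}=e^{-\lambda|i-j|}$ and $w_{ij}=e^{-\lambda(i-j)^2}$. The Kendall model, or Mallows' $\phi$-model, has $\mu(\pi)\propto e^{-\lambda\,\mathrm{inv}(\pi)}$, where $\mathrm{inv}$ counts inversions. Here $\lambda\ge0$.

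Starr [19] and Mukherjee [15] obtained large-$n$ limits for such models. The large deviation method of [15] determines logarithms of normalising constants up to $o(n)$. McCullagh [14] gave a finer asymptotic approximation for the permanent of a doubly stochastic matrix.

Anari and Rezaei [1] compared a product model with a sequential generator built from its marginals, in order to approximate arbitrary nonnegative permanents within $e^{O(n)}$. Lemma 1 below uses the same kind of entropy comparison. Huber [11] combined a sequential sampler with the van der Waerden bound, as we do in Section 4.3.

We know of no earlier bound, uniform in $n$ at a fixed range $R$, for the approximation of the normal Thurstonian model by a multistage generator.

# Chapter 3. Generation from the P-matrix

## 3.1 The hazard weights

Assume that $\mathbf P$ is positive. Put

$$q_{ij}=\sum_{k\ge j}p_{ik},\qquad c_{ij}=p_{ij}/q_{ij},\qquad U(\mathbf P)=-\sum_{i,j}p_{ij}\log c_{ij}.$$

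Thus $c_{ij}$ is the discrete hazard of the rank of item $i$. Let $H$ denote entropy. We define the *deficit* of a population $\mu$ with P-matrix $\mathbf P$ as

$$\delta(\mu)=U(\mathbf P)-H(\mu).$$

All our upper bounds are bounds on the deficit. They therefore have three consequences.

**Lemma 1.** *Let $\mu$ have the positive P-matrix $\mathbf P$. Then*

1. $D(\mu\|\nu_P)\le\delta(\mu)$;
2. $E_\mu\,|\log(\mu(\pi)/\nu_P(\pi))|\le\delta(\mu)+2/e$;
3. *every population with P-matrix $\mathbf P$ has entropy at most $H(\mu)+\delta(\mu)$.*

**Proof**

Let $\mu'$ be any population with P-matrix $\mathbf P$. Under $\mu'$, item $i$ is still available at stage $j$ with probability $q_{ij}$. Hence $EZ_j=\sum_iq_{ij}c_{ij}=1$, and $E\log Z_j\le0$. By (2.1),

$$H(\mu')+D(\mu'\|\nu_P)=-E\log\nu_P(\pi)\le U(\mathbf P).$$

This proves 1 and 3. Since $(\log x)_+\le x/e$, the negative part of $\log(\mu/\nu_P)$ has $\mu$-expectation at most $1/e$. This proves 2. ∎

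We bound $U(\mathbf P)$ by trying other weights in place of the hazards.

**Lemma 2.** *For any positive numbers $b_{ij}$,*

$$U(\mathbf P)\le\sum_{i,j}\big(q_{ij}b_{ij}-p_{ij}\log b_{ij}\big)-n.\tag{3.1}$$

**Proof**

Add the inequalities $p_{ij}\log(b_{ij}/c_{ij})\le p_{ij}(b_{ij}/c_{ij}-1)=q_{ij}b_{ij}-p_{ij}$. ∎

## 3.2 Ranks and order statistics

Consider a score model. Let $S(t)$ be the number of scores not exceeding $t$, and let $S_{-i}(t)$ be the same count without item $i$. From now on, $T'$ and $S'$ refer to an independent copy of the scores. Put $a_i(t)=f_i(t)/\sum_kf_k(t)$ and

$$J=\sum_{j=1}^nE\big[\log a_{\pi_j}(T_j)-\log a_{\pi_j}(T'_j)\big].\tag{3.2}$$

The first terms have the sum $\int(\sum_kf_k)\sum_ia_i\log a_i$, which lies in $[-n\log n,0]$. So $J$ is well defined, though possibly infinite.

Applying the pooled distribution function $n^{-1}\sum_iF_i$ to all the scores changes neither $\mu$ nor $J$. The new scores lie in $(0,1)$ and their densities add up to $n$. We call this the *pooled quantile scale*.

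**Theorem 1.** *In every score model, $\delta(\mu)\le J$. The mutual information between $\pi$ and $T=(T_1,\ldots,T_n)$ is also at most $J$.*

**Proof**

Work on the pooled quantile scale, where each $f_i$ and the density of each $T_j$ are at most $n$. Let $h_i=f_i/(1-F_i)$, and let

$$Y_j=\sum_{k\ge j}h_{\pi_k}(T_j)$$

be the total hazard at stage $j$. The joint density of the first $j$ items and their scores $t_1<\cdots<t_j$ is

$$\prod_{k<j}f_{\pi_k}(t_k)\cdot h_{\pi_j}(t_j)\prod_{i\notin\{\pi_1,\ldots,\pi_{j-1}\}}\big(1-F_i(t_j)\big).\tag{3.3}$$

We draw two conclusions from (3.3).

First, given $\pi_1,\ldots,\pi_{j-1}$ and $T_1,\ldots,T_j$, an available item $i$ is selected with probability $h_i(T_j)/Y_j$. Conditioning reduces entropy, so

$$H(\mu)\ge\sum_jE\log\frac{Y_j}{h_{\pi_j}(T_j)}=\sum_jE\log Y_j-\sum_iE\log f_i(X_i)-n.\tag{3.4}$$

Here we used $E\log(1-F_i(X_i))=-1$. Each logarithm in the middle sum is nonnegative with mean at most $\log n$, and each $\log h_i(X_i)$ is integrable. Hence $\log Y_j$ is integrable.

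Secondly, sum (3.3) over $\pi_j$, divide by $Y_j$, and integrate out the earlier items and scores. For any function $g\ge0$ this gives

$$E\,\frac{g(T_j)}{Y_j}=\int_0^1g(t)\Pr\big(S(t)=j-1\big)\,dt.\tag{3.5}$$

Now let $\tilde f_i=(1-\varepsilon)f_i+\varepsilon$, with distribution function $\tilde F_i$ and hazard $\tilde h_i$. The bounds $\varepsilon\le\tilde f_i\le n$ make all the expectations below finite. Apply (3.1) with the random weights $b_{ij}=\tilde h_i(T_j)/Y_j$. By (3.5),

$$\sum_jq_{ij}Eb_{ij}=\sum_kp_{ik}\int_0^1\tilde h_i(t)\Pr(T_k>t)\,dt=-\sum_kp_{ik}E\log\big(1-\tilde F_i(T_k)\big).$$

Since $\tilde h_i(1-\tilde F_i)=\tilde f_i$, taking expectations in (3.1) yields

$$U(\mathbf P)\le\sum_jE\log Y_j-\sum_{i,j}p_{ij}E\log\tilde f_i(T_j)-n.\tag{3.6}$$

Subtract (3.4) from (3.6). The total hazards cancel. Using $\tilde f_i\ge(1-\varepsilon)f_i$ and $f_i=na_i$, we get $\delta(\mu)\le J-n\log(1-\varepsilon)$. Let $\varepsilon\to0$.

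For the second statement, note that the probability of $\pi$ given $T$ is proportional to $\prod_ja_{\pi_j}(T_j)$. Compare the joint law of $(\pi,T)$ with the product of its two marginals. The logarithm of their density ratio is $\sum_j\log a_{\pi_j}(T_j)$, plus a function of $T$, plus a function of $\pi$. The last two functions are integrable, because $H(\pi\mid T)$ and $H(\pi)$ are finite. They have the same means under both laws. So $J$ is the sum of the relative entropies between these laws in the two directions, and one of them is the mutual information. ∎

For identically distributed scores, $J=0$ and both statements are equalities.

# Chapter 4. Error Bounds for the Ranking Models

## 4.1 Scores with monotone likelihood ratios

The sum (3.2) has $n$ terms. To bound it without a factor $n$, we study the kernel

$$W(s,t)=\sum_j\operatorname{Cov}\big(\mathbf 1\{T_j\le s\},\mathbf 1\{T_j\le t\}\big).$$

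It is symmetric, and for $s\le t$,

$$W(s,t)=\sum_j\Pr(T_j\le s)\Pr(T_j>t)=E\big(S(s)-S'(t)\big)_+.\tag{4.1}$$

**Lemma 3.** *Suppose that $f_i\ge\kappa F_i(1-F_i)$ for all $i$, where $\kappa>0$. Then for every $t$ in the common interval,*

$$\int W(s,t)\,ds\le 4.76/\kappa.$$

**Proof**

Let $v=\sum_iF_i(t)(1-F_i(t))$ be the variance of $S(t)$. For $s<t$, write $s=t-2x/\kappa$ and $z=1-e^{-x}$. By (4.1),

$$W(s,t)\le\tfrac12E|S(t)-S'(t)|\le\sqrt{v/2}.\tag{4.2}$$

For a second bound, fix $i$ and put $\alpha=F_i(s)$ and $\beta=F_i(t)$. By assumption, $\log(F_i/(1-F_i))$ increases at rate at least $\kappa$. Hence $\alpha(1-\beta)\le e^{-2x}\beta(1-\alpha)$.

Item $i$ contributes $+1$ to $V=S(s)-S'(t)$ with probability $\alpha(1-\beta)$, and $-1$ with probability $\beta(1-\alpha)$. The moment generating function of its contribution at $x$ is

$$1+(e^x-1)\alpha(1-\beta)-z\beta(1-\alpha)\le1-z^2\beta(1-\alpha)\le1-z^2\beta(1-\beta).$$

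So $Ee^{xV}\le e^{-vz^2}\le1/(1+vz^2)$. Since $V$ is an integer, $V_+\le e^{xV}/(e^x-1)$. Therefore

$$W(s,t)\le\frac{1-z}{z(1+vz^2)}.\tag{4.3}$$

Use (4.2) for $x\le v^{-1/2}$ and (4.3) for larger $x$. In the second range $z\ge1/(1+\sqrt v)$, and $dx=dz/(1-z)$. We obtain

$$\int_{s<t}W(s,t)\,ds\le\frac2\kappa\left[\frac1{\sqrt2}+\frac12\log\frac{(1+\sqrt v)^2+v}{1+v}\right].$$

The last fraction is at most $(3+\sqrt5)/2$, the largest eigenvalue of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. So the bracket is less than $1.19$. Changing the signs of all the scores gives the same bound for $s>t$. ∎

**Theorem 2.** *In a score model, suppose that $f_i\ge\kappa F_i(1-F_i)$ for all $i$, where $\kappa>0$. Suppose also that each $\ell_k=\log(f_{k+1}/f_k)$ is nondecreasing and has Lipschitz constant $\Delta_k$. Then*

$$\delta(\mu)\le J\le\frac{4.76}{\kappa}\sum_{k=1}^{n-1}\Delta_k.\tag{4.4}$$

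**Proof**

The scores have exponential tails and the functions $\log a_i$ grow at most linearly, so all the expectations below are finite. We have $\log a_i=\log a_1+\sum_{k<i}\ell_k$, and the common term $\log a_1$ cancels in (3.2). Hence $J=\sum_kJ_k$, where

$$J_k=\sum_{i>k}E\big[\ell_k(X_i)-\ell_k(T'_{\sigma_i})\big].$$

Fix $k$ and put $g(j)=E\ell_k(T_j)$, which is nondecreasing in $j$. Given $X_i=t$, the rank of item $i$ is $1+S_{-i}(t)$. With $G_i(t)=Eg(1+S_{-i}(t))$, we have

$$J_k=\int\sum_{i>k}f_i(t)\big[\ell_k(t)-G_i(t)\big]dt.$$

Monotone likelihood ratios imply $F_1\ge\cdots\ge F_n$. So $S_{-i}(t)$ is stochastically nondecreasing in $i$, and $G_1\le\cdots\le G_n$. The $f_i$-weighted mean of the $G_i$ over $i>k$ is therefore at least their weighted mean over all $i$. Writing $A=\sum_{i>k}a_i$, we get

$$\begin{aligned}J_k&\le\int A(t)\sum_{i=1}^nf_i(t)\big[\ell_k(t)-G_i(t)\big]dt\\&=\sum_iE\big[A(X_i)\big(\ell_k(X_i)-g(\sigma_i)\big)\big]\\&=\sum_j\operatorname{Cov}\big(A(T_j),\ell_k(T_j)\big).\end{aligned}$$

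The function $A$ takes values in $[0,1]$. It is nondecreasing, because $f_i/f_k$ is nondecreasing for $i>k$ and nonincreasing for $i\le k$. Hoeffding's covariance identity and Lemma 3 now give

$$J_k\le\iint W(s,t)\,d\ell_k(s)\,dA(t)\le\Delta_k\sup_t\int W(s,t)\,ds\le4.76\,\Delta_k/\kappa.$$

Sum over $k$ and apply Theorem 1. ∎

In the classical models, the sum in (4.4) telescopes.

**Theorem 3.** *Consider a Thurstonian model of range $R$. Suppose that the noise density $f$ is positive on the real line, has median $m$, and satisfies $0\le-(\log f)''\le K$. Then, for every $n$,*

$$D(\mu\|\nu_P)\le\delta(\mu)\le J\le2.38\,KR/f(m).$$

*For standard normal noise $J\le3R$, and for standard logistic noise $J\le2.38R$. For Luce's model, $J\le4.76(\theta_{\max}/\theta_{\min}-1)$.*

**Proof**

Number the items so that $u_1\le\cdots\le u_n$. Then $0\le\ell_k'\le K(u_{k+1}-u_k)$, so $\sum_k\Delta_k\le KR$. By log-concavity, $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Use the first fact below the median and the second above it. This shows that $\kappa=2f(m)$ is admissible.

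For normal noise, $K=1$. The square $[-|t|,|t|]^2$ contains the disc of radius $|t|$, so $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. This says that $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$. We may therefore take $\kappa=\sqrt{8/\pi}$, and then $4.76/\kappa<3$.

For logistic noise, $K=1/2$ and $\kappa=1$.

For Luce's model, use exponential scores with rates $\theta_1\ge\cdots\ge\theta_n$. Then $\Delta_k=\theta_k-\theta_{k+1}$ and $\kappa=\theta_n$. ∎

By Theorem 1, the ranks and the order statistics of independent $N(u_i,1)$ variables thus have mutual information at most $3R$, at every sample size.

## 4.2 Scores without a common order

The items need not be ordered from strong to weak. One item may, for example, tend to both ends of the ranking while another tends to the middle. The next theorem allows this.

**Theorem 4.** *In a score model, suppose that every $\log(f_i/f_k)$ has Lipschitz constant at most $L$ on the pooled quantile scale. Then $\delta(\mu)\le J\le L^2/3$ for every $n$.*

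**Proof**

We work on the pooled quantile scale and begin with three facts.

(a) Suppose that the log-ratio of two probability laws takes values in an interval of length $\omega$. The sum of their two relative entropies is the integral, along the exponential family joining them, of the variance of the log-ratio. It is therefore at most $\omega^2/4$. With Pinsker's inequality this gives $|F_i-F_k|\le L/4$.

(b) The Cramér–von Mises identity is

$$\sum_j\Big(T_j-\frac{2j-1}{2n}\Big)^2+\frac1{12n}=\frac1n\int_0^1\big(S(t)-nt\big)^2dt.$$

Since $S(t)$ has mean $nt$ and variance at most $nt(1-t)$, it follows that $\sum_j\operatorname{Var}T_j\le1/6$.

(c) For $1\le j<n$,

$$n\Pr(S(t)=j)\le\sum_if_i(t)\big[\Pr(S_{-i}(t)=j-1)+\Pr(S_{-i}(t)=j)\big].$$

The right side is the sum of the densities of $T_j$ and $T_{j+1}$. Integrating, we get $E(T_{j+1}-T_j)\le2/n$.

Now put $J_0=\sum_{i,j}\operatorname{Cov}(a_i(T_j),\log a_i(T_j))$. Apply (a) to the probability vectors $a(T_j)$ and $a(T'_j)$, with $\omega=L|T_j-T'_j|$, and then use (b):

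$$J_0=\frac12\sum_jE\sum_i\big(a_i(T_j)-a_i(T'_j)\big)\log\frac{a_i(T_j)}{a_i(T'_j)}\le\frac{L^2}4\sum_j\operatorname{Var}T_j\le\frac{L^2}{24}.$$

Let $g_i(j)=E\log a_i(T_j)$. Conditioning on one score at a time, as in Theorem 2, gives

$$J-J_0=n\int_0^1\sum_{i\ne k}a_ia_k\big[Eg_i(1+S_{-k})-Eg_i(1+S_{-i})\big]dt.$$

Let $S_{-ik}$ omit both items, and write $\nabla g(j)=g(j+1)-g(j)$. The bracket equals $(F_i-F_k)E\nabla g_i(1+S_{-ik})$. Exchanging $i$ and $k$ and averaging,

$$J-J_0=\frac n2\int_0^1\sum_{i\ne k}a_ia_k(F_i-F_k)\,E\nabla(g_i-g_k)(1+S_{-ik})\,dt.$$

By (c), $|\nabla(g_i-g_k)|\le2L/n$. With (a), this gives $J-J_0\le L^2/4$. Hence $J\le7L^2/24$. ∎

## 4.3 Product models

We use two classical theorems. The rows and columns of a positive square matrix can be scaled to make it doubly stochastic [18]. The permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n$ [5][6].

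**Theorem 5.** *In a product model, suppose that exchanging two items with adjacent ranks changes $\log\mu(\pi)$ by at most $\eta$. Then $\delta(\mu)\le3n\eta/2$.*

**Proof**

We may assume $\eta>0$. Scaling does not change $\mu$, so we take $(w_{ij})$ to be doubly stochastic. The normalising constant is its permanent, and hence

$$H(\mu)\ge\log(n!/n^n)-\sum_{i,j}p_{ij}\log w_{ij}.\tag{4.5}$$

For fixed $j$, the ratios $w_{i,j+1}/w_{ij}$ are within a factor $e^\eta$ of one another. Their mean with the weights $w_{ij}$ is 1, so they all lie in $[e^{-\eta},e^\eta]$. Put $b_{ij}=w_{ij}/\sum_{k\ge j}w_{ik}$ and $m_j=n-j+1$. Summing geometric series,

$$\frac1{m_j}-\frac\eta2\le\frac{\eta}{e^{m_j\eta}-1}\le b_{ij}\le\frac{\eta}{1-e^{-m_j\eta}}\le\frac1{m_j}+\eta.\tag{4.6}$$

We have $w_{ij}=b_{ij}\prod_{k<j}(1-b_{ik})$ and $\sum_jq_{ij}b_{ij}=\sum_jp_{ij}\sum_{k\le j}b_{ik}$. With $\psi(b)=b+\log(1-b)$, inequalities (3.1) and (4.5) give

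$$\delta(\mu)\le\sum_{i,j}p_{ij}\Big[b_{ij}+\sum_{k<j}\psi(b_{ik})\Big]-n-\log\frac{n!}{n^n}.\tag{4.7}$$

If every $b_{ik}$ is replaced by $1/m_k$, the bracket becomes $\sum_{k\le j}1/m_k+\log(m_j/n)$, and the right side of (4.7) becomes zero.

The function $\psi$ is concave, and $\psi'(1/m_k)=-1/(n-k)$ for $k<n$. By (4.6), $\psi(b_{ik})\le\psi(1/m_k)+\eta/(2(n-k))$. Therefore

$$\delta(\mu)\le\sum_j\Big[\eta+\sum_{k<j}\frac{\eta}{2(n-k)}\Big]=n\eta+\frac{(n-1)\eta}2.\qquad∎$$

For the Mallows-Bradley-Terry, footrule and Spearman models we may take $\eta=\log(\theta_{\max}/\theta_{\min})$, $\eta=2\lambda$ and $\eta=2n\lambda$, respectively.

## 4.4 The Kendall model

**Theorem 6.** *The Kendall model with parameter $\lambda\ge0$ has $\delta(\mu)\le n\lambda$.*

**Proof**

The uniform law has deficit zero, so let $x=e^\lambda>1$. Fix an item $i$ and a stage $j$. Let $N$ be the number of items smaller than $i$ that are available at this stage.

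Given the earlier choices, item $i$, if available, is selected with probability $x^{-N}/z_j$, where $z_j=\sum_{k=0}^{n-j}x^{-k}$ [7]. So $c_{ij}=E[x^{-N}\mid\sigma_i\ge j]/z_j$. The same selection probabilities give $H(\mu)$ by the chain rule. By Jensen's inequality,

$$\delta(\mu)\le\lambda\sum_{i,j}p_{ij}\big(E[N\mid\sigma_i\ge j]-E[N\mid\sigma_i=j]\big).$$

It remains to show that each difference is at most 1.

The set $B$ of available items has probability proportional to $\prod_{b\in B}x^b$. Indeed, the number of inversions between $B$ and its complement is a constant minus $\sum_{b\in B}b$. So the law of $N$ given $\sigma_i\ge j$ is

$$w(k)\propto e_k(x,\ldots,x^{i-1})\;e_{n-j-k}(x^{i+1},\ldots,x^n),$$

where $e_k$ is the elementary symmetric polynomial. The second factor is log-concave in $k$ by Newton's inequalities. For the first factor, the Gaussian binomial formula gives

$$x^k\,\frac{e_{k+1}}{e_k}=\frac{x^{i-1}-x^k}{1-x^{-k-1}},$$

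which is nonincreasing in $k$. Hence $w(k+1)/(w(k)x^{-k})$ is nonincreasing on the support of $w$, which is an interval.

The numerator is the law of $N-1$ given $\sigma_i\ge j$. The denominator is proportional to the law of $N$ given $\sigma_i=j$. So the latter law is stochastically larger, as required. ∎

# Chapter 5. Examples

## 5.1 Thurstonian models with two groups

Two groups of identical items are enough to show the limits of Theorem 3. The reason is that, in the generator, a group becomes less likely to be selected as its members are used up. Its count therefore cannot fluctuate much.

**Lemma 4.** *Let $\mu$ give every ranking positive probability and be invariant under relabelling within a set $G$ of items and within its complement. Let $M$ count the items of $G$ in the first $j$ ranks. Then for every $\mathbf C$,*

$$D(\mu\|\nu_C)\ge\tfrac12\operatorname{Var}_\mu\sqrt M-\log3.$$

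**Proof**

A zero weight at any of the first $n-1$ stages makes the left side infinite, so assume that the weights are positive. By (2.1), the left side is convex in the numbers $\log c_{ik}$. Averaging these within the two groups does not increase it. We may thus assume that each stage uses one weight for each group.

Let $M_k$ be the count after $k$ stages. The probability $b$ that the next item belongs to $G$ is then a nonincreasing function of $M_k$. For every $y>0$, the functions $y^{M_k}$ and $1+b(y-1)$ are monotone in opposite directions. Hence, under the generator,

$$Ey^{M_{k+1}}\le Ey^{M_k}\cdot\big(1+(y-1)Eb\big).$$

It follows that $Ey^M\le e^{a(y-1)}$, where $a$ is the mean of $M$ under the generator.

For a real threshold $r>0$, take $y=\sqrt{r/a}$ and use $\log y\ge1-1/y$. Markov's inequality bounds the tail beyond $r$, on either side of $a$, by $e^{-(\sqrt r-\sqrt a)^2}$. Thus $|\sqrt M-\sqrt a|$ exceeds $x$ with probability at most $2e^{-x^2}$. Integration gives $E\exp(\frac12(\sqrt M-\sqrt a)^2)\le3$.

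The inequality $D(\mu\|\nu)\ge E_\mu g-\log E_\nu e^g$ now yields

$$D(\mu\|\nu_C)\ge\tfrac12E_\mu\big(\sqrt M-\sqrt a\big)^2-\log3,\tag{5.1}$$

which implies the lemma. ∎

**Theorem 7.** *Fix $R>0$.*

1. *There are standard normal Thurstonian models $\mu_n$ of range $R$ with*
$$\liminf_{n\to\infty}\ \inf_{\mathbf C}D(\mu_n\|\nu_C)\ge R/52-\log3.$$
2. *For standard normal noise and two equal groups with means $0$ and $R$, there is $c>0$ such that, for all large even $n$, every Luce model $\nu$ has $D(\mu\|\nu)\ge cn$.*
3. *For uniform noise on $[0,1]$ and two equal groups with shifts $0$ and $1/2$, there is $c>0$ such that $\inf_{\mathbf C}D(\mu\|\nu_C)\ge c\sqrt n$ for all large $n$ divisible by 4.*

**Proof**

In each case, $G$ is the group with the larger shift.

*Part 1.* Give $n_0=\lfloor n/(1+e^{R^2/2})\rfloor$ items the mean $0$, and give the other $n_1$ items the mean $R$. Let $S_0$ and $S_1$ count the negative scores in the two groups. Take $j=\lfloor ES_0+ES_1\rfloor$.

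With $\varphi$ the normal density, $n_1\varphi(R)\sim n_0\varphi(0)$. So the numbers of scores of the two groups between $0$ and $x/\sqrt n$, divided by $\sqrt n$, converge in probability to the same positive multiple of $|x|$. By monotonicity the convergence is uniform for bounded $x$. Hence $M-S_1=\frac12(j-S_0-S_1)+o_P(\sqrt n)$, that is,

$$M-ES_1=\tfrac12(S_1-ES_1)-\tfrac12(S_0-ES_0)+o_P(\sqrt n).$$

The two binomial terms are independent, and the second has variance $n_0/16$. Also,

$$ES_1=n_1\Phi(-R)\le(1+o(1))\,n_0\varphi(0)/R.$$

By the delta method, $\sqrt M-\sqrt{ES_1}$ converges in law to a normal variable with variance at least $R/(64\varphi(0))>R/26$. Variance is lower semicontinuous under convergence in law. Now apply Lemma 4.

*Part 2.* Suppose that $D(\mu\|\nu)=o(n)$ along a subsequence. The averaging in Lemma 4 preserves the class of Luce models. So we may assume that the groups have weights $1$ and $\theta_n$, and that $\theta_n\to\theta\in[0,\infty]$.

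Fix $0<\alpha<1$. After $\lfloor\alpha n\rfloor$ stages, the fractions $(y_0,y_1)$ of the two groups that remain converge in probability under each law. Under $\nu$, the representation by exponential scores shows that the limit lies on the curve $y_1=y_0^\theta$. If $\theta$ is $0$ or $\infty$, it lies on the boundary of the unit square.

Under $\mu$, the limits trace the interior curve $(1-\Phi(t),1-\Phi(t-R))$. On this curve $\log y_1/\log y_0$ tends to 0 at one end and to 1 at the other. So the two limits differ for some $\alpha$. For this $\alpha$, the right side of (5.1) is of order $n$, a contradiction.

*Part 3.* Take $j=n/4$. The number $S$ of scores below $1/2$ is binomial with mean $j$, and none of these scores belongs to $G$. With probability at least $1/2$ we have $S\ge j$, and then $M=0$.

With probability bounded away from zero we have $S\le j-\sqrt n$. Just above $1/2$ the two groups have equal densities. As in Part 1, $M=\frac12(j-S)+o_P(\sqrt n)$ on this event. Thus $\operatorname{Var}\sqrt M\ge c'\sqrt n$ for some $c'>0$, and Lemma 4 applies. ∎

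So the linear growth in $R$ in (1.2) is necessary, and the weights must be allowed to change with the stage. Log-concavity of the noise is not sufficient by itself for a bounded error.

## 5.2 The word association data

Xu [21] analysed 98 rankings of five words. Multiplying the observed P-matrix by 98 recovers the counts. Formula (1.1) then gives the following weights for the first four stages:

$$\mathbf C=\begin{bmatrix}20/98&20/78&35/58&13/23\\16/98&50/82&24/32&6/8\\59/98&22/39&14/17&3/3\\3/98&5/95&21/90&57/69\\0&1/98&4/97&19/93\end{bmatrix}.$$

Table 5.1 shows the eight most frequent rankings. The Luce and iterative fits are taken from [21]. The table is only an illustration, since the theorems concern population P-matrices.

**Table 5.1: Observed and fitted frequencies**

| Ranking | Observed | Luce | Iterative weights | Hazard weights |
|---|---|---|---|---|
| (3 2 1 4 5) | 19 | 16.1 | 21.6 | 21.3 |
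| (3 1 2 4 5) | 10 | 9.6 | 10.4 | 9.6 |
| (1 3 2 4 5) | 9 | 4.9 | 6.5 | 5.4 |
| (3 2 4 1 5) | 8 | 7.3 | 7.4 | 7.6 |
| (1 2 3 4 5) | 7 | 2.6 | 6.6 | 5.9 |
| (3 2 1 5 4) | 6 | 4.5 | 4.1 | 5.3 |
| (2 3 1 4 5) | 6 | 9.7 | 5.9 | 5.6 |
| (3 2 4 5 1) | 5 | 0.8 | 4.3 | 2.7 |

# Chapter 6. Concluding remarks

One generator, with one formula for its weights, approximates members of all four classical families of ranking models. Lemma 1 suggests a reason. Each model in Table 1.1 has, to within the stated bound, the largest entropy that its P-matrix permits.

The approximation is one-sided. When the deficit is bounded, events whose probability tends to zero under the generator also have probability tending to zero under the model. We have not bounded $D(\nu_P\|\mu)$. The hazard weights need not reproduce the P-matrix exactly, and our proofs make no use of Xu's conjecture on exact reproduction.

The lower bound in Theorem 7 matches (1.2) in order only for large $R$, and we have not determined the best constant. Dependent scores, normal scores with unequal variances, and the general Babington Smith model are not covered by the bounds of Chapter 4. Theorem 1 does apply to unequal variances, so in that case it would suffice to bound $J$.

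# Bibliography

[1] Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science.*

[2] Benter, W. (1994). Computer based horse race handicapping and wagering systems: a report. In *Efficiency of Racetrack Betting Markets.* Academic Press.

[3] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society,* 261.

[4] Cox, D. R. (1975). Partial likelihood. *Biometrika,* 62, 269–276.

[5] Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Advances in Mathematics,* 42, 299–305.

[6] Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes,* 29, 475–479.

[7] Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society, Series B,* 48, 359–369.

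[8] Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press.

[9] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[10] Henery, R. J. (1981). Permutation probabilities as models for horse races. *Journal of the Royal Statistical Society, Series B,* 43, 86–91.

[11] Huber, M. (2003). Exact sampling from perfect matchings of dense nearly regular bipartite graphs. arXiv:math/0310059.

[12] Luce, R. D. (1959). *Individual Choice Behavior.* Wiley.

[13] Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika,* 44, 114–130.

[14] McCullagh, P. (2012). An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

[15] Mukherjee, S. (2016). Estimation in exponential families on permutations. *Annals of Statistics,* 44, 853–875.

[16] Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *Journal of the Royal Statistical Society, Series B,* 44, 234–243.

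[17] Ragain, S. and Ugander, J. (2018). Choosing to rank. arXiv:1809.05139.

[18] Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics,* 35, 876–879.

[19] Starr, S. (2009). Thermodynamic limit for the Mallows model on $S_n$. *Journal of Mathematical Physics,* 50, 095208.

[20] Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review,* 34, 273–286.

[21] Xu, L. (2000). *Algorithms for Random Ranking Generation.* Major report, Department of Computer Science, Concordia University, Montreal.
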